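# The complexity of high excursions of homogeneous Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of estimating the probability that a homogeneous Gaussian field exceeds a high level $b$ on $[0,1]^d$. The covariance $r$ is available through its values at arbitrary lags and satisfies $1-r(t)\le\kappa|t|^\beta$, where $0<\beta<2$. For a fixed field with $r(t)<1$ for $t\ne0$, we show that the best exponent of $b$ that can be guaranteed is exactly $d(2/\beta-1)$. The lower bound applies to all adaptive randomized procedures, and the upper bound comes from a scheme that is also polynomial in the accuracy. If relative error $\varepsilon$ is required uniformly over the Hölder class and $\beta\le d$, the optimal cost is $(b/\varepsilon)^{2d/\beta}$, up to logarithmic factors. Both lower bounds are obtained by hiding a lattice of periods in the covariance.

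## 1. Introduction

Let $f$ be a continuous homogeneous Gaussian field on $\mathbb R^d$ with mean zero, variance one and covariance $r(t)=Ef(0)f(t)$. Put $T=[0,1]^d$. We ask how much computation is needed to estimate

$$w(b)=P\Big(\max_{t\in T}f(t)>b\Big)$$

to a prescribed relative accuracy when $b$ is large.

Crude Monte Carlo needs a number of replications exponential in $b^2$. Adler, Blanchet and Liu [1] showed that polynomial cost suffices for fields with Hölder continuous mean and covariance, homogeneous or not. For Hölder exponent $\beta$, the power of $b$ in their running time is slightly above $40(d/\beta)(d/\beta+1)$. They also proved that, for smooth fields, a fixed grid needs $b^{d-o(1)}$ points.

That lower bound concerns only one family of methods. Li and Liu [11] avoided it by sampling near a random location, and obtained a cost bounded in $b$. Their assumptions include regular variation of $1-r$ at the origin. This leaves open whether polynomial growth is needed at all under the assumptions of [1].

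We show that it is needed, and find its exponent for homogeneous fields:

$$q^*=d\,(2/\beta-1).$$

There are fields on which a procedure with cost $O(b^q)$, $q<q^*$, errs by a power of $b$ at arbitrarily high levels. Conversely, cost $b^{q^*}$ times logarithms suffices at all high levels for each field with $r(t)<1$ off the origin. For $d=2$ and $\beta=1$, the exponent from [1] is about $240$, while $q^*=2$. We know of no earlier lower bound for this problem that applies to all procedures.

The exponent has a simple meaning. At level $b$ the field must be resolved on cells of side $b^{-2/\beta}$. Exceedances interact only over distances of order $1/b$, and such a neighborhood contains $b^{q^*}$ cells. The covariance can almost return to one in a few of these cells. This changes $w(b)$, but can be detected only by searching for them.

Several ingredients are borrowed. Hiding a perturbation between queries, and superposing perturbations to obtain one hard input, are standard in information-based complexity [14]. Here the perturbation must preserve homogeneity and positive definiteness, for which we use a random lattice and an elementary analogue of Siegel's mean value theorem [13]. Our algorithm starts from the change of measure of [1]. It abandons unpromising trials early, in the spirit of Karp, Luby and Madras [9], and uses a product estimator [8] with the sample allocation and conditional smoothing of multilevel Monte Carlo [7]. Regression at the maximizer is used as in [5].

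We also need a fast way to generate the field. Circulant embedding [6, 15] may fail to be positive definite, and its analysis usually relies on a particular family of covariances, as in [3]. We give a vector-valued embedding that works for every covariance, with exponentially small error.

Section 2 fixes the model of computation and Section 3 states the results. Sections 4 and 5 prove the lower bounds. Section 6 constructs the algorithm, and Section 7 adapts it to a fixed field.

## 2. The model of computation and some Gaussian inequalities

A *procedure* receives $b$ and evaluates $r$ at finitely many points of $\mathbb R^d$, chosen adaptively and at random. It then returns a number $\widehat w(b)$. All its choices are assumed measurable.

In the lower bounds we count only evaluations of $r$. In the upper bounds we count all operations, in a real-number model like that of [1]. Unit cost is charged for an arithmetic operation, a comparison, an elementary function, a uniform or Gaussian variable, and a value of $r$ or of the standard Gaussian tail $\Psi$. A *fully polynomial randomized approximation scheme* (FPRAS) has relative error at most $\varepsilon$ with probability at least $1-\delta$, at a cost polynomial in $b$, $1/\varepsilon$ and $1/\delta$.

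Throughout, $b\ge1$ and $0<\varepsilon,\delta\le1/2$. Constants $c,C$ depend only on $d,\beta,\kappa$ and may change from line to line. The notation $\widetilde O$ hides such a constant and a power of $\log(b/\varepsilon)$.

We use the bounds

$$x\le-\Psi'(x)/\Psi(x)\le x+1,\qquad x\ge0. \tag{2.1}$$

If $X,Y$ are standard Gaussian with correlation $\rho$, applying (2.1) to the tail of $X+Y$ gives

$$P(X>b,\,Y>b)\le\Psi(b)\,e^{-b^2(1-\rho)/4}. \tag{2.2}$$

Besides the inequalities of Slepian, Dudley and Borell–TIS [2], we need two published results. The supremum $G$ of a continuous centered Gaussian field of unit variance on a compact set satisfies [4, Theorem 2.1]

$$\sup_xP(|G-x|\le\zeta)\le4\zeta\,(EG+1). \tag{2.3}$$

Next, let $X,X'$ be centered Gaussian vectors with $N$ coordinates of unit variance and correlations $\rho_{ij},\rho'_{ij}$. By [10, Theorem 2.1], the probabilities that their maxima exceed $b$ differ by at most $(2\pi)^{-1}e^{-b^2/2}\sum_{i<j}|\arcsin\rho_{ij}-\arcsin\rho'_{ij}|$. In particular, if all $|\rho_{ij}-\rho'_{ij}|\le\eta$, then

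$$\big|P(\max_i X_i>b)-P(\max_i X_i'>b)\big|\le6bN^2\sqrt\eta\,\Psi(b). \tag{2.4}$$

## 3. Main results

Fix $d\ge1$, $0<\beta<2$ and $\kappa>0$. We consider two conditions on the covariance:

- **(H1)** $1-r(t)\le\kappa|t|^\beta$ for all $t\in\mathbb R^d$;
- **(H2)** $r(t)<1$ for all $t\ne0$.

Condition (H1) ensures that $f$ has a continuous version. It follows, for some $\kappa$, from the Hölder condition of [1]. Condition (H2) is also assumed in [11]. When $\beta\le1$, every covariance in our lower bounds is $\beta$-Hölder on $\mathbb R^d$, so the fields satisfy conditions (A1)–(A4) of [1].

The first result is the lower bound for a fixed field.

**Theorem 3.1.** *There is a probability measure $\Pi$ on covariances satisfying* (H1) *and* (H2) *such that, for every procedure, $\Pi$-almost every $r$ has the following property. If the expected number of evaluations of $r$ is $O(b^q)$ for some $0\le q<q^*$, then for every $0<\nu<(q^*-q)/2$,*

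$$\liminf_{b\to\infty}P\big(b^{-\nu}\le\widehat w(b)/w(b)\le b^\nu\big)\le3/5 .$$

The constant in $O(b^q)$ may depend on $r$. There are only countably many finite programs with rational constants, so a single field is hard for all of them at once. In particular, the bounded cost of [11] does not extend to the class considered in [1].

The next result shows that both $q^*$ and the range of $\nu$ are sharp. Put $\gamma=\max(2,2d/\beta)$.

**Theorem 3.2.** *There are procedures, depending on the field only through $d,\beta,\kappa$ and the values they query, with the following properties. For every $r$ satisfying* (H1) *and* (H2) *there is $b_0(r)$ such that, for $b\ge b_0(r)$:*

(i) *one procedure has relative error at most $\varepsilon$ with probability at least $1-\delta$, at cost $\widetilde O\big(b^{q^*}\varepsilon^{-\gamma}\log(1/\delta)\big)$;*

(ii) *for each $0\le q<q^*$, another estimates $w(b)$ within a factor $\widetilde O(b^{(q^*-q)/2})$ with probability at least $2/3$, at cost $\widetilde O(b^q)$. Here the hidden factors are powers of $\log(2b)$.*

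A guarantee that is uniform over the class costs an extra factor $b^d$. For $\beta\le d$, which includes all $\beta\le1$, the following bounds match in both $b$ and $\varepsilon$.

**Theorem 3.3.** (i) *Let $\varepsilon\le1/50$ and $b/\varepsilon\ge C$. Suppose that a procedure has relative error at most $\varepsilon$ at level $b$, with probability at least $2/3$, for every $r$ satisfying* (H1). *Then for some such $r$ its expected number of evaluations is at least*

$$c\,(b/\varepsilon)^{2d/\beta}\,[\log(b/\varepsilon)]^{-d/\beta}.$$

(ii) *There is a FPRAS, valid for all $b\ge1$ and all $r$ satisfying* (H1), *with cost $\widetilde O\big(b^{2d/\beta}\varepsilon^{-\gamma}\log(1/\delta)\big)$.*

We do not claim that the power of $\varepsilon$ in Theorem 3.2 is optimal. The upper bounds use homogeneity on all of $\mathbb R^d$ and may evaluate $r$ at lags outside $T-T$.

## 4. The basic construction: Hidden periods

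### 4.1. A random lattice

Let $\varphi$ be the autocorrelation of a smooth nonnegative function supported in the ball of radius $1/2$, normalized so that $\varphi(0)=1$. It is a smooth covariance with values in $[0,1]$, and it vanishes for $|t|\ge1$.

For $p\ge2h>0$, a *random lattice of scale $p$* is $\Lambda=paO\mathbb Z^d$, where $a$ is uniform on $[1,2]$ and $O$ is an independent Haar orthogonal matrix. Define

$$\varphi_h(t)=\varphi(t/h),\qquad\varphi_{h,\Lambda}(t)=\sum_{x\in\Lambda}\varphi_h(t-x).$$

At most one term of the sum is nonzero. Its Fourier coefficients are nonnegative, so it is the covariance of a $\Lambda$-periodic field of unit variance.

Both functions have Lipschitz constant at most $C/h$, and

$$1-\varphi_h(t)\le C|t|^2/h^2,\qquad1-\varphi_{h,\Lambda}(t)\le C\operatorname{dist}(t,\Lambda)^2/h^2. \tag{4.1}$$

Since they take values in $[0,1]$, either function $\phi$ satisfies $h^\beta(1-\phi(t))\le C_0|t|^\beta$. When $\beta\le1$, the functions $h^\beta\phi$ are also uniformly $\beta$-Hölder. Fix $c_0\in(0,1/2]$ with $c_0(1+C_0)\le\kappa$.

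**Lemma 4.1.** *Let $r$ be a fixed covariance and $\Lambda$ a random lattice of scale $p$. Suppose that $r_\Lambda(t)=r(t)$ whenever $\operatorname{dist}(t,\Lambda\setminus\{0\})\ge h$. Run a procedure on $r$ and on $r_\Lambda$ with the same random input. If it makes $n$ evaluations on $r$ in expectation, the two runs differ with probability at most $Cn(h/p)^d$.*

*Proof.* For $k\in\mathbb Z^d\setminus\{0\}$, the point $paOk$ has a density supported on $p|k|\le|x|\le2p|k|$ and bounded there by $C|x|^{-d}$. A given $x$ lies in at most $(3|x|/p)^d$ of these shells. So $\Lambda\setminus\{0\}$ has intensity at most $Cp^{-d}$, and meets a given ball of radius $h$ with probability at most $C(h/p)^d$.

The queries made on $r$ are independent of $\Lambda$. The runs coincide unless one of these queries is within $h$ of $\Lambda\setminus\{0\}$. A union bound completes the proof. ∎

### 4.2. Proof of Theorem 3.3(i)

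Write $z=b/\varepsilon$. For a constant $K\ge1$ chosen below, define $A$, $h$ and $p$ by

$$A=K\sqrt{\log z}/z,\qquad A^2=c_0h^\beta,\qquad p=1/(8\sqrt d).$$

For large $z$, the covariances

$$r=1-A^2+A^2\varphi_h,\qquad r_\Lambda=1-A^2+A^2\varphi_{h,\Lambda}$$

satisfy (H1). Call their excursion probabilities $w$ and $w_\Lambda$. We show that $w\ge(1+3\varepsilon)w_\Lambda$ for every value of $\Lambda$.

Let $G$ be the supremum over $[0,1/4]^d$ of a field with covariance $\varphi_h$, and let $G'$ be an independent copy. Put

$$F(x)=\Psi\big((b-Ax)/\sqrt{1-A^2}\big).$$

Integrating out the constant component expresses each excursion probability as the mean of $F$ at the supremum of the other component.

The cube $[0,1/4]^d$ contains a fundamental cell of $\Lambda$, and $\varphi_{h,\Lambda}\ge\varphi_h$. Slepian's inequality therefore gives $w_\Lambda\le EF(G)$. On the other hand, $T$ contains two cubes of side $1/4$ at distance greater than $h$. Hence

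$$w\ge EF(\max(G,G'))=EF(G)+\tfrac12E|F(G)-F(G')|. \tag{4.2}$$

Dudley's bound gives $EG\le C\sqrt{\log z}$, with $C$ independent of $K$. By (2.3), there is $c_1\in(0,1)$, also independent of $K$, such that $P(|G'-x|>\zeta)\ge1/2$ for all $x$, where $\zeta=c_1/\sqrt{\log z}$.

By (2.1), $(\log F)'\ge Ab/2$ on $(-\infty,b/(2A)]$. So for $x\le b/(2A)-\zeta$ and $|x'-x|>\zeta$,

$$|F(x)-F(x')|\ge(1-e^{-Ab\zeta/2})F(x).$$

For large $z$, the Borell–TIS inequality gives

$$P\big(G>b/(2A)-\zeta\big)\le e^{-b^2/(32A^2)}\le\tfrac12\Psi(b)\le\tfrac12EF(G).$$

As $F\le1$, it follows from (4.2) that

$$w\ge\big[1+\tfrac18(1-e^{-c_1K\varepsilon/2})\big]EF(G).$$

Take $K=100/c_1$. For $\varepsilon\le1/50$ the bracket is at least $1+3\varepsilon$, as required.

No number is within relative error $\varepsilon$ of both $w$ and $w_\Lambda$. The two runs in Lemma 4.1 must thus differ with probability at least $1/3$. This gives $n\ge ch^{-d}$, which is the stated bound. ∎

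## 5. A lower bound for a single field

The examples of Section 4 change with $b$. To obtain one field, we place a hidden lattice, or none, at each of a sequence of widely separated scales. Define

$$h_1=\tfrac12,\quad h_{k+1}=e^{-1/h_k},\quad\lambda_k=\log(1/h_k),\quad A_k^2=c_02^{-k}h_k^\beta,\quad b_k=\lambda_k/A_k.$$

Then $1/h_k=b_k^{2/\beta+o(1)}$ and $\lambda_k\asymp\log b_k$. Let $(\theta_k)$ list every rational in $(0,q^*)$ infinitely often, and put $p_k=2h_kb_k^{\theta_k/d}$.

Independently for each $k$, let $\xi_k$ consist of a fair coin and a random lattice $\Lambda_k$ of scale $p_k$. According to the coin, set $\phi_k=\varphi_{h_k}$ or $\phi_k=\varphi_{h_k,\Lambda_k}$. Let $\Pi$ be the law of

$$r(t)=1-c_0\big(1-e^{-|t|^2}\big)-\sum_{k\ge1}A_k^2\big(1-\phi_k(t)\big). \tag{5.1}$$

This is a convex combination of covariances, one of them constant. It satisfies (H1) by the choice of $c_0$, and (H2) because of the second term. It is $\beta$-Hölder when $\beta\le1$.

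The next proposition shows that the $k$th coin has a polynomially large effect at level $b_k$.

**Proposition 5.1.** *As $k\to\infty$, uniformly in all the other random choices,*

$$w(b_k)\ge b_k^{2d/\beta-o(1)}\Psi(b_k)\quad\text{if }\phi_k=\varphi_{h_k},$$

$$w(b_k)\le b_k^{d+\theta_k+o(1)}\Psi(b_k)\quad\text{if }\phi_k=\varphi_{h_k,\Lambda_k}.$$

### 5.1. Proof of Theorem 3.1

Fix a procedure and positive rationals $q',\theta,\nu$ with $q'<\theta<q^*-2\nu$. Truncate the procedure so that it fails if it needs more than $b^{q'}$ evaluations. Call a run successful if it estimates $w(b)$ within a factor $b^\nu$. Let $D_k$ be the set of covariances on which the truncated procedure succeeds at level $b_k$ with probability at most $3/5$.

Take a large $k$ with $\theta_k=\theta$, and condition on $\xi_j$ for all $j\ne k$. Let $s_0$ and $s_1(\Lambda_k)$ be the success probabilities for the two values of the coin, the latter in the periodic case. By Proposition 5.1, the two excursion probabilities have ratio at least $b_k^{q^*-\theta-o(1)}>b_k^{2\nu}$. No output is successful for both, so Lemma 4.1 gives

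$$s_0+Es_1(\Lambda_k)\le1+Cb_k^{q'-\theta}\le21/20 .$$

If $s_0>3/5$, then $Es_1\le9/20$, and Markov's inequality gives $P(s_1\le3/5)\ge1/4$. In either case,

$$\Pi(D_k\mid\xi_j,\ j\ne k)\ge1/8 .$$

For any $m$, the event $\bigcup_{k\ge m}D_k$ therefore has conditional probability at least $1/8$ given $\xi_1,\dots,\xi_j$, for every $j$. By Lévy's zero–one law it has probability one. Thus almost every $r$ belongs to infinitely many $D_k$, simultaneously for all rational triples $(q',\theta,\nu)$.

Finally, suppose that the expected number of evaluations on such an $r$ is $O(b^q)$. Given $\nu<(q^*-q)/2$, increase it slightly to a rational and choose $q<q'<\theta<q^*-2\nu$. Truncation changes the success probability by $O(b^{q-q'})=o(1)$, and the theorem follows. ∎

### 5.2. Proof of Proposition 5.1

We drop the index $k$ from $h,\lambda,A,b,p,\Lambda$.

Suppose first that $\phi_k=\varphi_h$. The set $h\mathbb Z^d\cap T$ has between $h^{-d}$ and $(2/h)^d$ points, and their pairwise correlations are at most $1-A^2$. Bonferroni's inequality and (2.2) give

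$$w(b)\ge\big[h^{-d}-(2/h)^{2d}e^{-\lambda^2/4}\big]\Psi(b).$$

The subtracted term tends to zero, which proves the first bound.

Now suppose that $\phi_k=\varphi_{h,\Lambda}$. By (6.2) below, which holds for every covariance satisfying (H1), there is a grid of at most $b^C$ points on which the excursion probability is at least $w(b)/2$.

Partition $T$ into cubes of side at most $1/(b\lambda^2)$, and the torus $\mathbb R^d/\Lambda$ into cubes of side at most $h/\lambda^2$. Group together the grid points that share a cube in both partitions. This can be done with at most

$$n_*=C(b\lambda^2)^d(p\lambda^2/h)^d=b^{d+\theta_k+o(1)}$$

groups. For $t,t'$ in one group, we claim that

$$1-r(t-t')\le C/(b\lambda)^2. \tag{5.2}$$

Indeed, $1/h_j\le\lambda$ for $j<k$. By (4.1), these terms of (5.1) and the term involving $e^{-|t|^2}$ contribute at most $C\lambda^2|t-t'|^2$. The $k$th term contributes at most $CA^2\lambda^{-4}$. The remaining terms contribute at most $e^{-\beta/h}$. Each contribution obeys (5.2).

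Choose one representative $t'$ from each group. For $t$ in that group write $f(t')=r(t-t')f(t)+R$. Here $R$ is independent of $f(t)$ and has variance at most $C/(b\lambda)^2$. For large $k$, the inequalities $f(t)>b$ and $f(t')\le b-1/b$ force $R\le-1/(2b)$. They hold together with probability at most $\Psi(b)e^{-c\lambda^2}$. Consequently,

$$w(b)/2\le n_*\Psi(b-1/b)+b^Ce^{-c\lambda^2}\Psi(b)\le Cn_*\Psi(b),$$

where the last step uses (2.1). ∎

## 6. A FPRAS for homogeneous fields

In this section only (H1) is assumed. For later use we work on a box $B=\prod_i[0,s_i]$ whose longest side $s$ lies in $[b^{-2/\beta},1]$, and write $w_B=P(\max_Bf>b)$. Taking $B=T$ in the following result gives Theorem 3.3(ii).

**Theorem 6.1.** *Under* (H1), *$w_B$ can be estimated with relative error at most $\varepsilon$, with probability at least $1-\delta$, at cost $\widetilde O\big(s^db^{2d/\beta}\varepsilon^{-\gamma}\log(1/\delta)\big)$.*

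### 6.1. Grids and ratios

Let

$$T_l=\{(s_1j_1,\dots,s_dj_d)2^{-l}:\ 0\le j_i<2^l\},\qquad N_l=2^{ld},\qquad w_l=P\big(\max_{T_l}f>b\big).$$

Then $w_0=\Psi(b)$ and $w_l\uparrow w_B$. Since $T_l$ is a union of $2^d$ translates of $T_{l-1}$, we have $w_{l-1}/w_l\ge2^{-d}$. We shall estimate these ratios. By (H1), each $\tau\in T_l$ has a neighbor $\tau'\in T_{l-1}$ with $1-r(\tau-\tau')\le v_l/2$, where

$$v_l=2\kappa(\sqrt d\,s2^{-l})^\beta .$$

Let $X$ be any centered Gaussian vector on $T_l$ with unit variances and correlations $\rho$. Let $\tau$ be its first maximizer in a fixed ordering, and put

$$R(t)=X(t)-\rho(t,\tau)X(\tau),\qquad y_0=\max\Big(b,\ \max_{t:\,\rho(t,\tau)<1}\frac{R(t)}{1-\rho(t,\tau)}\Big).$$

With $\tau$ and $R$ held fixed and $Y$ standard Gaussian, define

$$Q_l(X)=P\Big(\max_{t\in T_{l-1}}[\rho(t,\tau)Y+R(t)]\le b\ \Big|\ Y>y_0\Big). \tag{6.1}$$

The event confines $Y$ to an interval, so $Q_l$ is computed from $X$ and $\rho(\cdot,\tau)$ in $O(N_l)$ operations.

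**Proposition 6.2.** *Suppose that $1-\rho(\tau,\tau')\le v_l$ for every $\tau\in T_l$. Under the law of $X$ conditioned on $\max_{T_l}X>b$,*

$$EQ_l=1-\frac{P(\max_{T_{l-1}}X>b)}{P(\max_{T_l}X>b)},\qquad EQ_l^2\le\min(1,\,Clb^2v_l).$$

The proof is in Section 6.4. Applied to $f$ itself, the proposition bounds the discretization bias: for $L\ge1$,

$$1-\frac{w_L}{w_B}\le\sum_{l>L}\Big(1-\frac{w_{l-1}}{w_l}\Big)\le C\sqrt{Lb^2v_L}. \tag{6.2}$$

Let $L$ be the least positive integer for which the right side is at most $\varepsilon/10$. Then

$$L=O(\log(b/\varepsilon)),\qquad b^2v_L\le C\varepsilon^2,\qquad N_L=\widetilde O\big(s^d(b/\varepsilon)^{2d/\beta}\big). \tag{6.3}$$

### 6.2. The algorithms

For $\tau\in T_L$, let $T_i(\tau)$ consist of the points of $T_L$ congruent to $\tau$ modulo the spacings of $T_i$. It has $N_i$ points, and $T_0(\tau)=\{\tau\}$. Put

$$\eta=\min\big\{v_L/2,\ (\varepsilon/(60bN_L^2))^2\big\},$$

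so that $\log(1/\eta)=O(\log(b/\varepsilon))$. The next result is proved in Section 6.5.

**Proposition 6.3.** *There is a centered Gaussian vector $\tilde f$ on $T_L$ with unit variances and correlations satisfying $|\tilde r(t,t')-r(t-t')|\le\eta$. After preprocessing of cost $\widetilde O(N_L)$:*

(i) *each value of $\tilde r$ costs $\widetilde O(1)$;*

(ii) *for any $\tau\in T_L$, a fresh copy of $\tilde f$ can be generated successively on $T_0(\tau)\subset T_1(\tau)\subset\cdots\subset T_L$, with stage $i$ costing $\widetilde O(N_i)$.*

Write $\tilde w_l=P(\max_{T_l}\tilde f>b)$. By (2.4),

$$|\tilde w_l/w_l-1|\le\varepsilon/10,\qquad\tilde w_{l-1}/\tilde w_l\ge2^{-d-1}. \tag{6.4}$$

Since $\eta\le v_L/2$, Proposition 6.2 applies to $\tilde f$ for all $l\le L$.

We sample from the conditional law by rejection. The acceptance probability may be as small as $1/N_l$, so a trial is abandoned as soon as a coarse grid shows that it will be rejected.

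**Algorithm 6.4** (conditional sampling on $T_l$).

STEP (1). Independently draw $\tau$ uniform on $T_l$, $U$ uniform on $[0,1]$, and $Y$ standard Gaussian conditioned to exceed $b$.

STEP (2). For $i=0,\dots,l$, extend a fresh copy of $\tilde f$ to $T_i(\tau)$ and set
$$X(t)=\tilde f(t)+\tilde r(t,\tau)\big(Y-\tilde f(\tau)\big).$$
Let $S_i=\#\{t\in T_i(\tau):X(t)>b\}$. If $U>1/S_i$, return at once to Step (1).

STEP (3). Output $X$.

**Algorithm 6.5** (estimation of $w_B$).

STEP (1). For $l=1,\dots,L$, run Algorithm 6.4 independently
$$n_l=\big\lceil CL\varepsilon^{-2}\min(1,lb^2v_l)\big\rceil$$
times. Let $\bar Q_l$ be the average of the resulting values of (6.1).

STEP (2). Output $\Psi(b)\big/\prod_{l=1}^L(1-\bar Q_l)$, or $0$ if the product vanishes.

### 6.3. Running time: Bias and variance control

**Proposition 6.6.** *Algorithm 6.4 returns an exact sample of $\tilde f$ on $T_l$ conditioned on $\max_{T_l}\tilde f>b$. Its expected cost is $\widetilde O(N_l)$.*

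*Proof.* Imagine that each trial is completed on all of $T_l$. The vector $X$ then has density $S_l/(N_l\Psi(b))$ with respect to the law of $\tilde f$. The $S_i$ are nondecreasing, so the trial is accepted with conditional probability $1/S_l$. This proves exactness, and shows that the acceptance probability is $\tilde w_l/(N_l\Psi(b))$.

The sets $T_i(\tau)$, $\tau\in T_l$, partition $T_l$ into $N_l/N_i$ classes $D$. Summing over $\tau$ within each class, the probability of passing stage $i$ is

$$E\frac1{S_i}=\frac1{N_l\Psi(b)}\sum_DP\big(\max_D\tilde f>b\big)\le\frac{\tilde w_l}{N_i\Psi(b)}.$$

The next stage costs $\widetilde O(N_i)$. Step (1) has expected cost $\widetilde O(1)$, using rejection from an exponential law for $Y$. So a trial has expected cost $\widetilde O(\tilde w_l/\Psi(b))$. By Wald's identity, dividing by the acceptance probability gives the expected total cost. ∎

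*Proof of Theorem 6.1.* The product $\prod_l(1-\bar Q_l)$ has mean $\Psi(b)/\tilde w_L$. By independence, Proposition 6.2 and (6.4), its relative variance is at most

$$\prod_{l=1}^L\Big(1+\frac{4^{d+1}EQ_l^2}{n_l}\Big)-1\le\frac{\varepsilon^2}{1000},$$

provided the constant in $n_l$ is large enough. With probability at least $0.9$ it is therefore within relative error $\varepsilon/10$ of its mean. Together with (6.2) and (6.4), this makes the relative error of the output at most $\varepsilon$.

By Propositions 6.3 and 6.6, the expected cost is

$$\widetilde O\Big(N_L+\varepsilon^{-2}\max_{l\le L}N_l\min(1,b^2v_l)\Big).$$

If $\beta\le d$, then $N_lv_l$ is nondecreasing in $l$, and (6.3) bounds the cost by $\widetilde O(N_L)$. If $\beta>d$, then

$$N_l\min(1,b^2v_l)\le N_l(b^2v_l)^{d/\beta}=Cs^db^{2d/\beta}.$$

In both cases the expected cost is $\widetilde O(s^db^{2d/\beta}\varepsilon^{-\gamma})$. Stop a run when it has spent ten times this bound. It still succeeds with probability at least $0.8$, and the median of $O(\log(1/\delta))$ runs has the required confidence. ∎

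### 6.4. Proof of Proposition 6.2

Consider a fixed site $\tau$ that is first among the sites perfectly correlated with it. Almost surely the first maximizer is such a site. The residual vector $R$ at this site is independent of $X(\tau)$. Up to a null set, $\tau$ is the first maximizer and the maximum exceeds $b$ exactly when $X(\tau)>y_0$.

So, given the maximizer, its residuals and an exceedance, the maximum is a standard Gaussian variable conditioned to exceed $y_0$. Hence $Q_l$ is the corresponding conditional probability of $\max_{T_{l-1}}X\le b$. This proves the formula for $EQ_l$.

Since $Q_l\le1$, for the second moment we may assume $b^2v_l\le1/2$. Then $\rho(\tau,\tau')\ge1/2$. The constraint at $t=\tau'$ in (6.1) forces

$$Y\le b+2\big(bv_l+|R(\tau')|\big).$$

Replacing $y_0$ by $b$ can only increase the conditional probability of this inequality. By (2.1),

$$Q_l\le4b\big(bv_l+|R(\tau')|\big).$$

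For each fixed site, $R(\tau')$ has variance at most $2v_l$ and is independent of $X(\tau)$. A union bound over the possible maximizers gives

$$P\Big(|R(\tau')|>x\sqrt{2v_l}\ \Big|\ \max_{T_l}X>b\Big)\le\frac{N_l\Psi(b)e^{-x^2/2}}{P(\max_{T_l}X>b)}\le N_le^{-x^2/2}.$$

The conditional second moment of $R(\tau')$ is thus at most $4v_l(1+\log N_l)\le Clv_l$. The bound on $EQ_l^2$ follows. ∎

### 6.5. Proof of Proposition 6.3

Put $n=2^L$ and rescale the coordinates so that $T_L=\{0,\dots,n-1\}^d$. For an integer $m$, let

$$W=\{-4n,\dots,4n-1\}^d,\qquad u(x)=\prod_{i=1}^d\cos^m\Big(\frac{\pi x_i}{8n}\Big),\qquad V=\sum_{x\in W}u(x)^2\ge1 .$$

With independent copies $f_x$, $x\in\mathbb Z^d$, of $f$, define

$$\tilde f(j)=V^{-1/2}\sum_{x\in j+W}u(x)f_x(j).$$

This formula only specifies the law of $\tilde f$. The copies $f_x$ are never generated.

*The covariance.* Since $u^2$ has period $8n$ in each coordinate, $\tilde f$ has unit variance. Also

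$$\tilde r(j,j')=r(j-j')\,V^{-1}\sum_{x\in(j+W)\cap(j'+W)}u(x)^2 .$$

For $j,j'\in T_L$, a point of $j+W$ outside $j'+W$ has a coordinate with $3n\le|x_i|\le5n$. At such a point $|u(x)|\le2^{-m}$. Hence $|\tilde r-r|\le(8n)^d4^{-m}$, which is at most $\eta$ for some $m=O(\log(b/\varepsilon))$. The last sum factors over coordinates, so a table of one-dimensional partial sums gives (i).

*A stationary representation.* The addition formula for the cosine and the binomial theorem give an explicit expansion

$$u(j+y)=\sum_{\alpha=1}^{M}a_\alpha(j)u_\alpha(y),\qquad y\in W,\quad M=(m+1)^d .$$

Extend $u_\alpha$ by zero outside $W$. Then

$$\tilde f(j)=V^{-1/2}\sum_\alpha a_\alpha(j)F_\alpha(j),\qquad F_\alpha(j)=\sum_yu_\alpha(y)f_{j+y}(j),$$

and

$$EF_\alpha(j)F_{\alpha'}(j')=r(j-j')\sum_yu_\alpha(y)u_{\alpha'}(y+j-j'). \tag{6.5}$$

Thus $F=(F_\alpha)$ is a stationary vector field on $\mathbb Z^d$. Its covariance vanishes when $|j-j'|_\infty\ge8n$. All values of (6.5) are obtained from $O(N_L)$ evaluations of $r$ and $M^2$ fast convolutions.

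Periodize (6.5) with period $16n$. This leaves it unchanged at lags in $T_L-T_L$. The discrete Fourier transform of the periodization consists of values of the spectral density matrix of $F$, which are positive semidefinite. So $F$ on $T_L$ has the law of the restriction of a stationary Gaussian vector field on $H=(\mathbb Z/16n\mathbb Z)^d$. We denote that field by $F$ too.

*Successive refinement.* The subgroup $H_i=2^{L-i}H$ has $16^dN_i$ elements, and $\tau+H_i$ contains $T_i(\tau)$. Generate $F$ on $\tau+H_0$ by Cholesky factorization.

For $i\ge1$, regard $F$ on $\tau+H_i$ as a stationary field on $H_{i-1}$ with $2^dM$ components, of which $M$ are already known. The Fourier transform on $H_{i-1}$ splits it into independent real Gaussian blocks, one for each pair of frequencies $\{\omega,-\omega\}$. Each block has dimension at most $2^{d+1}M$. Transform the known components, sample the rest of each block from its conditional law, and transform back. This costs $\widetilde O(N_i)$.

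By stationarity, the regression matrices and Cholesky factors of the blocks do not depend on $\tau$. They are computed once, skipping zero pivots, at total cost $\widetilde O(N_L)$. This proves (ii). ∎

## 7. Localization: Proof of Theorem 3.2

We now assume (H2) as well, and recover $w(b)$ from $2^d$ small boxes. The identity used is an inclusion–exclusion formula of the type studied by Naiman and Wynn [12].

By (H2), the spectral measure of $f$ is not carried by a hyperplane through the origin. Its restriction to some ball therefore has a nonsingular matrix of second moments. Using $1-\cos x\ge x^2/4$ for $|x|\le1$, and compactness away from the origin, we find $c_r>0$ with

$$1-r(t)\ge c_r|t|^2,\qquad t\in[-1,1]^d. \tag{7.1}$$

Let $b\ge e$ and $n=\lfloor b/\log(b/\varepsilon)\rfloor$. If $n<3$, then $b=\widetilde O(1)$, and Theorem 3.3(ii) already gives part (i). So assume $n\ge3$. For $J\subset\{1,\dots,d\}$, let $B_J$ be the box with sides $2/n$ in the directions of $J$ and $1/n$ in the others.

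**Proposition 7.1.** *For $b\ge b_0(r)$, uniformly in $\varepsilon$, we have $n^dw_{B_J}\le Cw(b)$ for all $J$, and*

$$\Big|\,w(b)-\sum_J(-1)^{d-|J|}(n-1)^{|J|}(n-2)^{d-|J|}\,w_{B_J}\Big|\le C(\varepsilon/b)^2w(b).$$

*Proof.* Divide $T$ into $n^d$ closed cubic cells. Call a set *hit* if $f$ exceeds $b$ somewhere on it. Let $\mathcal E$ be the event that two disjoint cells are both hit.

By (6.2), each cell has a grid of at most $(b/\varepsilon)^C$ points with relative bias at most $(\varepsilon/b)^{2d+2}$. Points of disjoint cells are at least $1/n$ apart. By (2.2) and (7.1),

$$P(\mathcal E)\le n^d(\varepsilon/b)^{2d+2}w(b)+(b/\varepsilon)^Ce^{-c_r\log^2(b/\varepsilon)/4}\Psi(b).$$

Since $n\le b$, it follows that, for $b\ge b_0(r)$,

$$n^dP(\mathcal E)\le2(\varepsilon/b)^2w(b). \tag{7.2}$$

Outside $\mathcal E$ at most $2^d$ cells are hit. Taking expectations gives $n^dw_{B_\varnothing}\le Cw(b)$. As $w_{B_J}\le2^dw_{B_\varnothing}$, the first assertion follows.

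Write $I_i=[(i-1)/n,i/n]$. In the path with vertices $1,\dots,n-1$, assign $I_i\cup I_{i+1}$ to the vertex $i$, and $I_i$ to the edge $\{i-1,i\}$. Taking products assigns a box to each face $\sigma$ of the $d$-fold product of this path. Set

$$\chi=\sum_\sigma(-1)^{\dim\sigma}\,\mathbf 1\{\text{the box of }\sigma\text{ is hit}\}.$$

By homogeneity, $E\chi$ is the sum over $J$ in the statement.

The faces whose boxes contain a given cell form a closed cube of the complex, possibly of lower dimension. Thus $\chi$ is the Euler characteristic of the union of these cubes over all hit cells. Outside $\mathcal E$, the hit cells lie in the box of a single vertex, and all their cubes contain that vertex. Their union is then empty or star-shaped. Hence $\chi=\mathbf 1\{T\text{ is hit}\}$ outside $\mathcal E$. Since $|\chi|\le(2n)^d$ always, (7.2) completes the proof. ∎

*Proof of Theorem 3.2.* For (i), use Theorem 6.1 to estimate each $w_{B_J}$ with relative error $c\varepsilon$ and confidence $1-2^{-d}\delta$. Substitute the estimates into the sum of Proposition 7.1. The absolute values of its terms add up to at most $Cw(b)$. So the total relative error is at most $\varepsilon$ when $c$ is small and $b\ge b_0(r)$. The cost is

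$$\widetilde O\big(n^{-d}b^{2d/\beta}\varepsilon^{-\gamma}\log(1/\delta)\big)=\widetilde O\big(b^{q^*}\varepsilon^{-\gamma}\log(1/\delta)\big).$$

For (ii), take $\varepsilon=1/2$ and let $B$ be a cube of side $s=b^{q/d-2/\beta}$. Then $b^{-2/\beta}\le s\le1/n$. Proposition 7.1 and a union bound give

$$c\,n^dw_B\le w(b)\le\lceil1/s\rceil^dw_B.$$

By Theorem 6.1, we can estimate $w_B$ with relative error $1/2$ and confidence $2/3$ at cost $\widetilde O(b^q)$. Multiply this estimate by $(n/s)^{d/2}$. The result is within a factor $C(ns)^{-d/2}=\widetilde O(b^{(q^*-q)/2})$ of $w(b)$. ∎
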